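# A Short Proof of the SSP Convexity Theorem, with Applications to Resource Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the SSP convexity theorem, on which Rochman, Levy and Brosh base their capacity planning algorithm for cloud services. It states that in a network with no negative cycle, the paths chosen by the Successive Shortest Path algorithm have non-decreasing weights. We prove it by a single substitution. A shortest path is closed into a cycle of weight zero, and each backward step along the path is replaced by a forward trip around that cycle. The proof uses no distance labels, node potentials, flow decomposition or optimality conditions. It applies unchanged to infinite graphs.

We then derive the optimality and running time of their placement algorithm, assuming convex marginal cost functions whose increments take constant time to evaluate. We also give a short proof of the cost guarantee of their lazy online algorithm, which needs no convexity.

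## I. Introduction

A service that rents servers in several datacenters must decide how many servers of each type to keep in each location, while knowing only the distribution of its demand. Rochman, Levy and Brosh [1] solve this problem by growing the placement one resource at a time. Each step is an iteration of the **Successive Shortest Path** (SSP) algorithm for min-cost flow: it adds one resource and may rearrange those already placed.

When storage is unbounded, the algorithm must also decide when to stop. The natural rule is to stop at the first unprofitable step, and it is sound only if no later step can be profitable again. This is guaranteed by the central theoretical result of [1], the **SSP convexity theorem** (Theorem 7.5 there). The proof in [1] invokes node potentials and then analyzes a minimal counterexample by cases.

Our goal is a proof that needs only the definition of the algorithm. The difficulty is that an augmentation creates new edges, namely the reverses of the edges of the chosen path. We observe that once a suitable edge from the sink to the source is added, every new edge can be imitated, at exactly its own weight, by a walk that was already there.

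### A. Contributions and Structure of the Paper

The contribution is the proof in Section IV. It covers arbitrary real weights with no negative cycle, arbitrary capacities and augmentation amounts, every tie-breaking rule, and infinite graphs. It depends only on Subsection III-A.

The remaining sections recover the main algorithmic guarantees of [1] without using its lemmas or its 8-layer graph. Section V treats bounded and unbounded placement with convex marginal functions. That assumption is used in the proofs of [1], and Remark 5.4 shows that the weaker one in its model description does not suffice. Section VI treats time-varying demand. Two routine details are deferred to the appendix.

## II. Related Work

SSP is due to Jewell, Iri, and Busacker and Gowen (see [2], [3]), and its extension to convex costs is textbook material [2]. The monotonicity of its path weights is also classical and predates [1]. We know of three approaches to it.

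The first uses **distance labels**, following Edmonds and Karp [4] and Tomizawa [5]. Brunsch et al. [3, Lemma 6 and Corollary 8] give a concise version, by induction over a shortest path tree. To know that the tree exists, they quote the optimality theorem for SSP. The simplest self-contained proof known to us is of this kind and has five steps: 1) define the distance from the source to every node, 2) prove the triangle inequality for the old edges, 3) prove that it is tight along the chosen path, so that it extends to the reversed edges, 4) dispose of the nodes whose distance is not finite, and 5) sum the inequalities along paths and cycles.

That proof is already short. Ours replaces its function on the nodes by a single number, the weight of the chosen path, and has no exceptional nodes to treat. The only general fact we use is that cycles can be cut out of a walk, which step 2) needs as well.

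The second approach uses **cancellation**, as in Korte and Vygen [6]. One superimposes the chosen path and a new path or cycle, deletes opposite pairs of edges, and decomposes what remains by an Eulerian argument. This requires some care. In their formal verification, Abdulaziz and Ammer [7] report a gap in the combinatorial proofs known to them that augmentation preserves optimality, and close it with a separate lemma. In contrast, we cancel nothing, so a closed walk remains one closed walk.

The third approach notes that the minimum cost is convex in the flow value, since flows can be **averaged**. This says something about the paths of SSP only after SSP has been proved optimal, which is the harder part.

Both of our ingredients are standard. Joining the sink to the source is the usual way to turn a flow into a circulation [2]. It is also well known that, without negative cycles, the two distances between a pair of nodes on a zero-weight cycle are opposite numbers (see, e.g., [8, Lemma 3]). We claim only their combination into the proof below, for which we know no earlier source.

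## III. The Model and the Problem

### A. Graphs and SSP

Graphs are directed, may be infinite, and may have parallel edges. Every edge $e$ has a real **weight** $w(e)$. Walks are finite, and their weights count edges with multiplicity. **Paths** and **cycles** do not repeat nodes. Cutting a closed walk at repeated nodes splits it into cycles, so

$$\text{a graph with no negative cycle has no negative closed walk.} \tag{1}$$

The **reverse** of an edge $e=(u,v)$ is an edge $(v,u)$ of weight $-w(e)$.

Let $G$ have a source $x$, a sink $y\ne x$, and capacities $c(e)\in[0,\infty]$. The **residual graph** $G_f$ of a flow $f$ contains each edge $e$ with $f(e)<c(e)$, and the reverse of each edge $e$ with $f(e)>0$.

SSP starts from $f_0=0$. In iteration $i$ it chooses a shortest (minimum-weight) $x$–$y$ path $p_i$ in $G_{f_i}$, if there is one. It obtains $f_{i+1}$ by sending a feasible positive amount of flow along $p_i$.

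This includes the implementations with node potentials in [1], since potentials shift the weights of all $x$–$y$ paths equally.

### B. The placement problem

We recall the model of [1], with $k$ areas and $m$ resource types. A **placement** $L$ puts $L_i^j\in\{0,1,2,\dots\}$ resources of type $i$ in area $j$. Write $L_i=\sum_j L_i^j$, $L^j=\sum_i L_i^j$ and $|L|=\sum_j L^j$. The placement is **feasible** if $L^j\le s^j$ for all $j$, where $s^j$ is a non-negative integer or $\infty$. Its resource cost is

$$C_r(L)=\sum_j\zeta^j(L^j)+\sum_{i,j}\zeta_i^j(L_i^j)+\sum_i\zeta_i(L_i)$$

for given real functions $\zeta$.

The number of type-$i$ requests in area $j$ is a non-negative integer random variable $D_i^j$ of finite mean, and $D_i=\sum_jD_i^j$. A type-$i$ resource serves up to $B_i$ requests of its type. A request costs $C_i^{loc}\le C_i^{rem}\le C_i^{unsat}$ according to whether it is served locally, remotely, or not at all. Put

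$$R_i^{loc}=C_i^{rem}-C_i^{loc},\qquad R_i^{glo}=C_i^{unsat}-C_i^{rem}.$$

The **total cost** $C_p(L)$ is $C_r(L)$ plus the expected cost of a best assignment of the requests. We seek a feasible placement minimizing it. The following formula comes from [1, Section IV] and is reproved in the appendix.

**Claim 3.1:** Up to an additive constant independent of $L$, the total cost equals the **loss**

$$F(L)=\sum_j\gamma^j(L^j)+\sum_{i,j}\gamma_i^j(L_i^j)+\sum_i\gamma_i(L_i),$$

whose **marginal functions** are $\gamma^j=\zeta^j$ and

$$\gamma_i^j(n)=\zeta_i^j(n)-R_i^{loc}\sum_{t=1}^{nB_i}\Pr(D_i^j\ge t),\qquad 
\gamma_i(n)=\zeta_i(n)-R_i^{glo}\sum_{t=1}^{nB_i}\Pr(D_i\ge t). \tag{2}$$

A function $\gamma$ is **convex** if $\Delta\gamma(n)=\gamma(n)-\gamma(n-1)$ is non-decreasing. Tail probabilities are non-increasing, so the marginal functions are convex whenever the functions $\zeta$ are.

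## IV. The SSP Convexity Theorem

**Theorem 4.1 (SSP convexity):** Let $G$ have no negative cycle. Then any two successive paths chosen by SSP satisfy $w(p_i)\le w(p_{i+1})$.

For a path $p$ in a graph $H$, let $H^p$ denote $H$ together with the reverses of the edges of $p$.

**Lemma 4.2 (Detour lemma):** Let $H$ have no negative cycle, and let $p$ be a shortest $x$–$y$ path in $H$. Then $H^p$ has no negative cycle, and $p$ is a shortest $x$–$y$ path in $H^p$.

*Proof:* Add a **return edge** $r=(y,x)$ of weight $-w(p)$. A cycle through $r$ consists of $r$ and an $x$–$y$ path $q$, and weighs $w(q)-w(p)$. So the hypothesis says exactly that $H+r$ has no negative cycle, and the conclusion says the same of $H^p+r$.

The cycle $p+r$ has weight zero. Hence, for each edge $e=(u,v)$ of $p$, the rest of this cycle leads from $v$ to $u$ and weighs $-w(e)$, just as the reverse of $e$ does. Take any cycle of $H^p+r$ and replace each of the added reverse edges by this detour. The result is a closed walk in $H+r$ of the same weight, which is non-negative by (1). ■

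*Proof of Theorem 4.1:* The graph $G_{f_0}$ is a subgraph of $G$, and $G_{f_{i+1}}$ is a subgraph of $(G_{f_i})^{p_i}$. By Lemma 4.2 and induction, no $G_{f_i}$ has a negative cycle, and every $x$–$y$ path in $G_{f_{i+1}}$ weighs at least $w(p_i)$. ■

This completes the proof of the main theorem. The proofs by distance labels also show that the distance from $x$ to every node is non-decreasing. Our substitution gives this too.

**Remark 4.3:** In Lemma 4.2, distances from $x$ are the same in $H$ and $H^p$. Indeed, the substitution turns an $x$–$v$ path of $H^p$ into an $x$–$v$ walk of equal weight in $H+r$. Cutting out cycles leaves a path of no greater weight. That path lies in $H$, since a path starting at $x$ cannot use $r$.

## V. Optimal Placement and Capacity Planning

### A. The Bipartite Graph Algorithm

Take nodes $x,a^1,\dots,a^k,t_1,\dots,t_m,y$, joined by the **links** $(x,a^j)$, $(a^j,t_i)$ and $(t_i,y)$. A placement $L$ gives these links the loads $L^j$, $L_i^j$ and $L_i$ respectively. Write $L(e)$ for the load of link $e$ and $\gamma_e$ for its marginal function. Then placements are exactly the non-negative integer $x$–$y$ flows on the links, the flow value is $|L|$, and $F(L)=\sum_e\gamma_e(L(e))$.

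For a feasible $L$, the graph $H_L$ has the following edges:

1) For each link $e$, a **forward edge** of weight $\Delta\gamma_e(L(e)+1)$. It is omitted if $e=(x,a^j)$ and $L^j=s^j$.
2) For each link $e$ with $L(e)>0$, an oppositely directed **backward edge** of weight $-\Delta\gamma_e(L(e))$.
3) An **idle edge** $(x,y)$ of weight $0$.

This is the bipartite-like graph of [1], except that we keep the edges entering $x$ and leaving $y$. No $x$–$y$ path uses them.

The **Bipartite Graph Algorithm** (BGA) of [1] starts from $L^{(0)}=0$. In iteration $n$ it finds a shortest $x$–$y$ path $p_n$ in $H_n=H_{L^{(n)}}$. The weight $\lambda_n$ of this path is at most $0$, because of the idle edge. If $\lambda_n=0$, BGA stops. Otherwise it adds one unit of load on the links that $p_n$ traverses forward, and removes one on those it traverses backward. This gives a feasible placement $L^{(n+1)}$ with

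$$|L^{(n+1)}|=n+1,\qquad F(L^{(n+1)})=F(L^{(n)})+\lambda_n. \tag{3}$$

### B. Optimality and the stopping rule

The next theorem collects Theorems 7.2 and 7.3, Remark 7.4 and Corollary 7.6 of [1].

**Theorem 5.1:** Suppose that all marginal functions are convex.

1) Each $L^{(n)}$ has minimum total cost among feasible placements with at most $n$ resources.
2) If BGA stops, its placement is optimal among all feasible placements.
3) If an optimal placement $L_{opt}$ exists, BGA stops after at most $|L_{opt}|$ augmentations. With bounded storage this is at most $s=\sum_j s^j$.
4) If each value $\Delta\gamma_e(n)$ is available in $O(1)$ time, each iteration can be carried out in $O(mk)$ time.

We use two claims, both under the convexity assumption.

**Claim 5.2:** For every edge of $H_{n+1}$, the graph $H_n^{p_n}$ has an edge with the same tail and head and no greater weight. Consequently no $H_n$ has a negative cycle.

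*Proof:* Only the links used by $p_n$ change. Suppose the load of $e$ rises from $\ell$ to $\ell+1$. The new backward edge is the reverse of the edge used. The new forward edge, if present, weighs $\Delta\gamma_e(\ell+2)\ge\Delta\gamma_e(\ell+1)$.

Suppose instead that the load falls from $\ell$ to $\ell-1$. The new forward edge is the reverse of the edge used. The new backward edge, if present, weighs $-\Delta\gamma_e(\ell-1)\ge-\Delta\gamma_e(\ell)$.

Since $H_0$ is acyclic, the second assertion follows from Lemma 4.2 by induction. ■

The second claim is the usual comparison of two flows by cycle decomposition [2], carried out with the return edge present.

**Claim 5.3:** Every feasible placement $L$ satisfies

$$F(L)\ge F(L^{(n)})+\lambda_n(|L|-n). \tag{4}$$

*Proof:* For each link $e$ put $b_e=L(e)-L^{(n)}(e)$. Take $b_e$ copies of its forward edge if $b_e>0$, and $-b_e$ copies of its backward edge if $b_e<0$. These edges exist in $H_n$ because $L$ is feasible. By convexity, their total weight $W$ is at most $F(L)-F(L^{(n)})$.

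In this multiset, out-degree minus in-degree is $b=|L|-n$ at $x$, is $-b$ at $y$, and is zero elsewhere. If $b\ge0$, add $b$ copies of the return edge $r$ of weight $-\lambda_n$. Otherwise add $-b$ copies of $p_n$. In both cases the total weight becomes $W-b\lambda_n$, and in-degree equals out-degree at every node.

The multiset therefore splits into cycles: follow edges until a node repeats, remove the cycle found, and continue. These cycles lie in $H_n+r$, which has no negative cycle by Claim 5.2 and the choice of $p_n$. Hence $W\ge b\lambda_n$. ■

*Proof of Theorem 5.1:* The last term of (4) is non-negative when $|L|\le n$, and vanishes for every $L$ when $\lambda_n=0$. This proves 1) and 2).

If BGA reaches $n=|L_{opt}|$, then $L^{(n)}$ is optimal by 1). By (3), $\lambda_n$ cannot be negative, so BGA stops. This proves 3).

For 4) we use the reweighting of [4], [5]. Distance labels are needed only for this speed-up. The graph $H_0$ is acyclic with $O(mk)$ edges, so its shortest paths take $O(mk)$ time. Let $d_n(v)$ be the distance from $x$ to $v$ in $H_n$. By Remark 4.3 it is also the distance in $H_n^{p_n}$. The triangle inequality in that graph and Claim 5.2 give

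$$d_n(v)\le d_n(u)+w(u,v)\quad\text{for every edge }(u,v)\text{ of }H_{n+1}.$$

Thus nodes with $d_n=\infty$ remain unreachable and can be ignored. On the other nodes, the weights $w(u,v)+d_n(u)-d_n(v)$ are non-negative, and they change the weight of every $x$–$v$ path by $-d_n(v)$. So one shortest path computation with non-negative weights yields $d_{n+1}$ and $p_{n+1}$.

Dijkstra's algorithm does this in $O(mk+(m+k)\log(m+k))$ time. The graph is bipartite, with sides $\{x,t_1,\dots,t_m\}$ and $\{y,a^1,\dots,a^k\}$, so Claim A.1 in the appendix removes the logarithmic term. ■

**Remark 5.4 (The convexity assumption):** The model in [1] asks that the total cost be convex in each coordinate separately. Its proofs use convexity of the marginal functions (Remark 5.2 there). The former does not imply the latter, and does not suffice for the stopping rule.

Take $m=1$, $k=2$, zero demand, $\zeta^j=0$, $\zeta_1^j(n)=\frac72n^2-n$ and $\zeta_1(n)=-\frac32n^2$. With $a$ and $b$ resources in the two areas, the loss is

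$$F(a,b)=2a^2+2b^2-3ab-a-b,$$

which is convex in each coordinate and has a minimum. Since $F(1,0)=F(0,1)=1$, BGA stops at $F(0,0)=0$. However, $F(1,1)=-1$.

**Remark 5.5 (Evaluation time):** Constant-time access to $\Delta\gamma_e$ is also assumed in the appendix of [1]. By (2), an increment involves $B_i$ tail probabilities, of which Claim 5.1 of [1] retains only the last. If only individual tail probabilities are tabulated, the time bound grows by a factor of at most $\max_iB_i$.

## VI. The Dynamic Problem

For two demands $D$ and $D'$, define for $t\ge1$

$$\alpha_{ijt}=R_i^{loc}\big[\Pr(D_i^j\ge t)-\Pr({D'}_i^j\ge t)\big],\qquad 
\alpha_{it}=R_i^{glo}\big[\Pr(D_i\ge t)-\Pr(D'_i\ge t)\big].$$

The **demand distance** of [1] is $d(D,D')=\sum_z|\alpha_z|$, where $z$ ranges over all these indices.

The lazy online algorithm of [1] keeps a placement that is optimal for an earlier demand $D$ as long as the current demand $D'$ satisfies $d(D,D')<\epsilon$. Theorem 8.2 of [1] states that the excess cost is then below $\epsilon$, and is proved there by tracking the out-of-kilter algorithm. The standard comparison of two nearby objective functions suffices.

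**Theorem 6.1:** Let $L$ and $L'$ be optimal feasible placements for $D$ and $D'$ respectively, all other parameters being equal. Then, with no convexity assumption,

$$0\le C_p^{D'}(L)-C_p^{D'}(L')\le d(D,D').$$

*Proof:* The first inequality is the optimality of $L'$. Let $F$ and $F'$ be the losses under $D$ and $D'$. For a placement $M$, let $Z(M)$ consist of the indices $(i,j,t)$ with $t\le B_iM_i^j$ and the indices $(i,t)$ with $t\le B_iM_i$. By (2), $F'(M)=F(M)+\sum_{z\in Z(M)}\alpha_z$. Since $F(L)\le F(L')$,

$$F'(L)-F'(L')\le\sum_{z\in Z(L)}\alpha_z-\sum_{z\in Z(L')}\alpha_z\le\sum_z|\alpha_z|.$$

By Claim 3.1, the left side equals $C_p^{D'}(L)-C_p^{D'}(L')$. ■

## VII. Concluding Remarks

A return edge combines two properties, the absence of negative cycles and the minimality of a path, into one. That property survives an augmentation because each new edge can be replaced by a detour of the same weight. This proves the SSP convexity theorem. For convex marginal functions, the same edge yields inequality (4), which gives both the optimality of the intermediate placements and the stopping rule.

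## Appendix

### The loss formula

*Proof of Claim 3.1:* Fix a realization of the demand. A type-$i$ request costs $C_i^{unsat}$, less $R_i^{glo}\ge0$ if it is served, less a further $R_i^{loc}\ge0$ if it is served locally.

At most $\min(B_iL_i^j,D_i^j)$ such requests are served locally in area $j$, and at most $\min(B_iL_i,D_i)$ are served in total. Serving locally as far as possible, and then using the spare capacity remotely, attains all these bounds together. The best assignment therefore costs

$$\sum_i\Big[C_i^{unsat}D_i-R_i^{glo}\min(B_iL_i,D_i)-R_i^{loc}\sum_j\min(B_iL_i^j,D_i^j)\Big].$$

Take expectations, using $E\min(c,X)=\sum_{t=1}^c\Pr(X\ge t)$, and add $C_r(L)$. This gives $C_p(L)=F(L)+\sum_iC_i^{unsat}E(D_i)$. ■

### Shortest paths in an unbalanced bipartite graph

The logarithmic term in Dijkstra's bound matters only when one of $m,k$ is very small compared with the other. We remove it for completeness and claim no novelty; see [10] for related bounds on unbalanced graphs. We use the fact that the $q$ smallest of $N$ numbers can be found in $O(N)$ time [9].

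**Claim A.1:** Consider a finite bipartite directed graph with sides $S$ and $T$, where $1\le|S|\le|T|$, with non-negative weights and no parallel edges. The distances $d(v)$ from a node $x$, and a shortest path to any given reachable node, can be found in $O(|S||T|)$ time.

*Proof:* Keep labels $\ell(v)\ge d(v)$, initially $0$ at $x$ and $\infty$ elsewhere. To **scan** $u$ is to set $\ell(v)\leftarrow\min(\ell(v),\ell(u)+w(u,v))$ for every edge $(u,v)$. A label is **exact** if it equals the distance. We use Dijkstra's principle:

(∗) If every node not yet scanned at its current label has label at least $\mu$, then every label at most $\mu$ is exact.

To see this, suppose $\ell(v)>d(v)$, and take the last node $u$ with an exact label on a shortest $x$–$v$ path. It has not been scanned at that label, since otherwise its successor would be exact. So $\mu\le d(u)\le d(v)<\ell(v)$.

All nodes start **open**, and we close only nodes that have been scanned with exact labels. Let $\mu$ always denote the current least label of an open node of $S$. Perform the following phase $|S|$ times.

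1) Split the open nodes of $T$, by increasing label, into batches of sizes $1,2,4,\dots$, the final one possibly incomplete. Splitting off the final batch first and recursing takes $O(|T|)$ time by selection.
2) Scan the batches in order, as long as the next batch exists and its least label is below $\mu$. These scans change no label in $T$.
3) Close the nodes of all scanned batches except the last one scanned. Then scan and close an open node of $S$ with label $\mu$.

After step 2), the hypothesis of (∗) holds, so the chosen node of $S$ is exact. If some batch was scanned, let $b$ be the least label in the last such batch. Before its scan we had $\mu>b$, and the scan assigned only labels at least $b$. Hence $\mu\ge b$ still holds. The earlier batches have labels at most $b$, so they are exact too.

After the last phase, all of $S$ has been scanned with exact labels. Every edge into $T$ comes from $S$, so all labels are exact. A search along the edges with $d(v)=d(u)+w(u,v)$ then finds a shortest path.

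In each phase, the last scanned batch has at most one more node than the batches closed in that phase together. There are therefore at most $2|T|+|S|$ scans in $T$, each costing $O(|S|)$. The remaining work is $O(|T|)$ per phase, for a total of $O(|S||T|)$. ■
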